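\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\TheName}{\textbf{BankCS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{Support-Assured Compressive Sensing from Few Matrices:\\
A Sharp Threshold between Fixed-X and Model-X Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive sensing recovers a signal in $\R^n$ from $m<n$ linear measurements, and its users often need assurance that the reported coordinates are really nonzero. One fixed matrix cannot give this assurance for all signals. Model-X knockoffs can, but only if the sensor can realize exponentially many matrices. We determine how many matrices are needed. The sensor stores $N$ fixed matrices and uses one at random, and the signal may depend on all $N$. Any decoder that controls the false discovery rate (FDR) at level $q$ for every signal, and recovers noiseless sparse signals, needs $qN\ge\lfloor (n-1)/m\rfloor$. This threshold is sharp. Just above it, an efficient decoder has finite-sample FDR control for every signal and a noise-stable $\ell_2/\ell_2$ reconstruction guarantee at sparsity $k$, from $O(k\log(en/k)+\log N)$ measurements. For $m=0.3n$, $q=0.1$ and all large $n$, 31 matrices suffice and 29 do not. We also consider the stricter task of finding every coordinate that carries a share $\theta$ of the energy, with no false discovery except with probability $q$. For small $\theta$ and $q$ the optimal number of matrices is $(1+o(1))\,n/(q\theta m)$, and thresholding marginal correlations attains it. The lower bounds hold for all matrices and all decoders.
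\end{abstract}

\section{Introduction}

Compressive sensing (CS) reconstructs a sparse or compressible vector from a small number of linear measurements \cite{CRT}. One observes
\begin{equation}\label{eq:model}
y=Ax+w,\qquad A\in\R^{m\times n},\quad m<n,\quad w\sim\mathcal N\bigl(0,\tfrac{\sigma^2}{m}I_m\bigr).
\end{equation}
In imaging and detection, the list $\hat S$ of reported coordinates is itself a scientific claim. Its reliability is measured by the false discovery rate \cite{BH},
\[
\FDR=\E\,\FDP,\qquad \FDP=\frac{|\hat S\setminus\supp x|}{|\hat S|\vee1}.
\]
Ideally the FDR is controlled for every $x$. A signal that is less sparse than expected should then cost discoveries without invalidating the ones that are made.

Zhang and Xiong \cite{ZX} proposed to obtain such support-assured recovery from knockoff filters. They argue for a known, fixed matrix, which is what a calibrated instrument provides. Their theory uses fixed-X knockoffs and their simulations use model-X knockoffs. Each choice meets an obstacle.
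\begin{itemize}
\item \textbf{One matrix is too few.} When $m<n$, some column of $A$ is a combination of at most $m$ others. A spike on that coordinate then produces the same data as an $m$-sparse signal that vanishes there.
\item \textbf{Model-X needs too many.} Model-X knockoffs rely on a symmetry of the law of $A$. To have constant power on every coordinate, the sensor must be able to realize $2^{\Omega(n)}$ matrices (Proposition~\ref{prop:mx}).
\end{itemize}

This leaves a basic design question: \emph{how many different matrices must a sensor be able to apply before its discoveries can be assured?} We answer it with sharp constants. We call the stored list of matrices a \emph{bank}, and the resulting method \TheName. The contributions are as follows.
\begin{itemize}
\item \textbf{A sharp threshold for FDR control.} The smallest FDR compatible with sparse recovery from $N$ matrices is essentially $\lfloor n/m\rfloor/N$. At a fixed undersampling ratio, a constant number of random bits in the sensor is therefore enough.
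\item \textbf{A sharp law for recovery without false discoveries.} Finding all coordinates with a small energy share $\theta$ takes $(1+o(1))\,n/(q\theta m)$ matrices. For general $\theta$ we determine the number within a factor of two.
\item \textbf{Two proof techniques.} The upper bounds come from a budget inequality: the squared spurious correlations of any signal, in excess of their chance level, sum to at most about $n/m$ over the whole bank. The lower bound for small $\theta$ constructs one null signal that imitates a different legitimate signal under each of many matrices.
\item \textbf{Banks from a given instrument.} Any matrix with the restricted isometry property of order $r$ yields a valid bank when it is combined with $O(n/(qr))$ sign masks.
\end{itemize}

\section{Related Work}

\subsection{Compressive Sensing with Fixed and Random Matrices}
Cohen, Dahmen and DeVore \cite{CDD} showed that a single matrix with $m=o(n)$ cannot give a constant-factor $\ell_2/\ell_2$ guarantee for all signals. A freshly drawn matrix gives one for each signal \cite{CDD,GLPS}. Chen, Li, Tian and Zhu \cite{CLTZ} recently proved a separation for variable selection. About $k\log n$ measurements suffice when signal and noise are independent of the matrix, and order $k^2$ are needed when both may depend on it. These results compare one matrix with an unrestricted supply.

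\subsection{Knockoffs and FDR Control}
Fixed-X knockoffs \cite{BC} are designed for matrices of full column rank, and can lose power even then \cite{LF}. For $m<n$ the construction in \cite{ZX} degenerates: its parameter $\min\{1,2\lambda_{\min}(A^\top A)\}$ is zero, so each knockoff equals its original. Wang and Janson \cite{WJ} give an example in which every fixed-X test is powerless and a model-X test is not. Model-X knockoffs \cite{CFJL} are valid in any dimension, and Huang and Janson \cite{HJ} reduce how much must be known about the law of the design. Methods based on the debiased Lasso \cite{JJ} control the FDR asymptotically under sparsity assumptions.

\subsection{Reducing the Randomness of a Sketch}
CountSketch \cite{CCF} finds all coordinates with energy share $\theta$ from $O(\theta^{-1}\log(n/q))$ rows. It uses pairwise independent signs, which already require a sample space of size at least $n$. Replacing a distribution by a fixed sample from it is a standard idea \cite{Newman}. That a random map into $O(n/m)$ blocks of dimension $m$ spreads every vector over the blocks is familiar from almost-Euclidean embeddings \cite{IS,FHS}.

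\subsection{Discussion}
We know of no earlier sharp bound on the number of matrices needed for false discovery control. Our upper bounds use Gordon's comparison theorem \cite{Gordon} for a sum of independent Gaussian matrices; a related extension appears in \cite{Akh}. The candidate search is hard thresholding pursuit \cite{Foucart}. Estimating the error from the excess residual is a known device for confidence sets \cite{NvdG}, and other randomized FDR thresholds appear in \cite{XR}. Our lower bounds start from the observation, used in \cite{CDD}, that some coordinate vector is nearly orthogonal to the row space.

\section{\TheName: Framework and Algorithms}

\subsection{Framework Overview}
A bank is a fixed list $A_1,\dots,A_N\in\R^{m\times n}$ with $m<n$. The sensor draws a \emph{seed} $\omega$ uniformly from $[N]$ and returns \eqref{eq:model} with $A=A_\omega$. The decoder knows the bank, sees $(\omega,y)$ and may use random coins of its own. The signal may depend on the entire bank but not on the seed. Error rates are taken over the seed, the noise and the decoder's coins, with the bank held fixed.

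We write $\|\cdot\|$ for the Euclidean and operator norms and $\Sigma_k$ for the $k$-sparse vectors. The vector $x_J$ is $x$ with the entries outside $J$ set to zero. Put
\[
\tail_k(x)=\min_{u\in\Sigma_k}\|x-u\|,\qquad \ell_k=k\log(en/k)+\log N .
\]
For $\Omega\subseteq[N]$, the matrix $A_\Omega$ stacks the $A_\omega$ with $\omega\in\Omega$. A matrix $A$ satisfies $\mathrm{RIP}(r,\eta)$ if $\bigl|\|Az\|^2-\|z\|^2\bigr|\le\eta\|z\|^2$ on $\Sigma_r$. The letter $C$ denotes absolute constants, and $K$ denotes sufficiently large constants depending only on the accuracy parameter $\eps$.

\subsection{Bank Construction}
A \emph{Gaussian bank} has independent $\mathcal N(0,1/m)$ entries. It is drawn once and may then be published. Section~\ref{sec:mask} gives a second construction from a prescribed matrix.

Let $\Pi_{\omega,J}$ be the projection onto the span of the columns of $A_\omega$ indexed by $J$. The quantity that governs false discoveries is
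\begin{equation}\label{eq:rho}
\rho_\omega(x)=\max_{|J|=k}\frac{\|\Pi_{\omega,J}A_\omega x_{J^c}\|^2}{\|A_\omega x_{J^c}\|^2},\qquad 0/0:=0 .
\end{equation}
It measures how well $k$ columns can explain measurements that were produced by the other columns.

\subsection{Support Recovery by Marginal Correlations}
For $x\ne0$ and $\theta\in(0,1]$, define the set of strong coordinates
\[
S_\theta=\{j:\ x_j^2\ge\theta(\|x\|^2+\sigma^2)\},
\]
and put $S_\theta=\emptyset$ for $x=0$. Let $a_j$ be the $j$th column of $A_\omega$, scaled to unit norm. Our first decoder thresholds the marginal correlations that are also used in \cite{ZX}:
\begin{equation}\label{eq:marg}
\hat S=\bigl\{j:\ |\langle a_j,y\rangle|>(1-10\eta)\sqrt\theta\,\|y\|\bigr\},\qquad \eta=\eps/100 .
\end{equation}

\subsection{FDR-Controlled Signal Estimation}
Our second decoder, Algorithm~\ref{alg}, also reconstructs the signal. Let $\mathrm{LS}(J)$ minimize $\|y-A_\omega b\|$ over vectors $b$ supported on $J$, and set
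\[
V(b)=\bigl(\|y-A_\omega b\|^2-\sigma^2\bigr)_+,\qquad
\nu^2=\sigma^2\,\frac{k\log(en/k)+\sqrt m}{m}.
\]
The algorithm first finds $k$ candidates. It then discards the smallest ones, using a random threshold that removes a controlled amount of energy.

\begin{algorithm}[ht]
\caption{\TheName: FDR-controlled reconstruction}\label{alg}
\begin{algorithmic}[1]
\Require $y$, $A=A_\omega$, $k$, $\sigma$, level $q$, and the constants $\bar\rho,K_0$ of Lemma~\ref{lem:det}
\State $J\gets[k]$, \ $b\gets\mathrm{LS}(J)$
\Loop
\State $J^+\gets$ indices of the $k$ largest entries of $|b+A^\top(y-Ab)|$, \ $b^+\gets\mathrm{LS}(J^+)$
\State \textbf{if} $V(b^+)+\nu^2<\frac12(V(b)+\nu^2)$ \textbf{then} $(J,b)\gets(J^+,b^+)$ \textbf{else} exit the loop
\EndLoop
\State $\Lambda\gets K_0\,(\bar\rho\,V(b)+\nu^2)/q$; \ draw $U$ uniformly from $(0,1)$
\If{$U\Lambda\ge\|b\|^2$} $\hat S\gets\emptyset$
\Else\ solve $\sum_j\min(b_j^2,\tau)=U\Lambda$ for $\tau\ge0$ and set $\hat S\gets\{j:b_j^2>\tau\}$
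\EndIf
\State \Return $\hat S$ and $\hat x=b_{\hat S}$
\end{algorithmic}
\end{algorithm}

\begin{remark}[Practical Considerations]
Rule \eqref{eq:marg} takes $O(mn)$ operations and does not use $\sigma$. Algorithm~\ref{alg} uses $\sigma$. It always terminates, because no support is accepted twice. Each round costs $O(mn+mk^2)$, and for $\sigma>0$ there are at most $1+\log_2(1+\|y\|^2/\nu^2)$ rounds. Both decoders read only the matrix that was used.
\end{remark}

\section{Main Results}

The following proposition collects the two sharp results. It is deduced from the finite-sample theorems in Section~\ref{sec:lower}.

\begin{proposition}[Optimal Bank Size]\label{prop:main}\leavevmode
\begin{enumerate}
\item \textbf{FDR control.} Let $q,\eps\in(0,1)$. If a decoder has $\FDR\le q$ for all $x\in\R^n$ and almost surely returns the support of each noiseless $1$-sparse signal, then
\[
qN\ge\lfloor(n-1)/m\rfloor .
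\]
If $(1-\eps)qN\ge\lfloor(1+\eps)n/m\rfloor$ and $m\ge K\ell_k$, then some bank and decoder have both properties, together with the reconstruction bound \eqref{eq:recon}.
\item \textbf{No false discoveries.} Let $N^*$ be the least size of a bank for which some decoder satisfies
\[
\Pp(\hat S\subseteq\supp x)\ge1-q\quad\text{and}\quad\Pp(S_\theta\subseteq\hat S)\ge1-\delta
\]
for all $x$ and $\sigma\geq 0$. Suppose that $\delta\to0$, $q/\delta\to0$, $m/n\to0$ and $\theta m/\log(n/q)\to\infty$. Then
\[
\bigl(\max\{\theta,1-\theta\}-o(1)\bigr)\frac{n}{q\theta m}\ \le\ N^*\ \le\ (1+o(1))\frac{n}{q\theta m}.
\]
In particular, $N^*\sim n/(q\theta m)$ when $\theta\to0$ or $\theta\to1$.
\end{enumerate}
\end{proposition}

For example, let $m=0.3n$ and $q=0.1$. For small $\eps$ both floors equal $3$. Thus $N\ge30$ is necessary, and $N=31$ suffices for large $n$ and all $k$ up to a small constant times $n$.

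\subsection{Support Recovery without False Discoveries}

\begin{theorem}[Assured Support Recovery]\label{thm:fwer}
Let $\eps,q\in(0,1)$ and $\theta\in(0,1]$. Suppose that $\theta m\ge K\log(enN)$ and
\[
N\ge(1+\eps)\frac{n}{q\theta m}.
\]
With probability at least $1-e^{-m/K}$, a Gaussian bank has the following property. For every $x\in\R^n$ and $\sigma\ge0$, rule \eqref{eq:marg} satisfies
\[
\Pp(\hat S\subseteq\supp x)\ge1-q,\qquad \Pp(S_\theta\subseteq\hat S)\ge1-\frac{Kn}{N\theta m}.
\]
\end{theorem}

The proof uses two lemmas. The first is the budget inequality.

\begin{lemma}[Budget for Spurious Correlation]\label{lem:budget}
Let $\eps\in(0,1)$ and $1\le k<m$. With probability at least $1-e^{-n/K}$, a Gaussian bank satisfies
\[
\sum_{\omega=1}^N\bigl(m\rho_\omega(x)-K\ell_k\bigr)_+\le(1+\eps)\,n\qquad\text{for all }x\in\R^n .
\]
\end{lemma}

We use Gordon's theorem \cite{Gordon} in the following form. Let $X_{ij}$ and $Y_{ij}$ be centered Gaussian arrays with $\E(X_{ij}-X_{i'j'})^2\le\E(Y_{ij}-Y_{i'j'})^2$, where equality holds if $i=i'$. Then $\E\min_i\max_jX_{ij}\ge\E\min_i\max_jY_{ij}$. It extends to the bounded index sets below by taking finite nets.

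\begin{proof}[Proof of Lemma~\ref{lem:budget}]
\emph{Step 1: patterns.} Suppose that $x$ violates the inequality. Let $\Omega$ be the set of seeds with a positive summand and $T=|\Omega|$. Let $J_\omega$ attain the maximum in \eqref{eq:rho}, and let $M_\omega=\lfloor m\rho_\omega(x)\rfloor$. Since $\ell_k\ge1$,
\begin{equation}\label{eq:M}
M:=\sum_{\omega\in\Omega}M_\omega\ge(1+\eps)n+(K-1)T\ell_k .
\end{equation}
Fix a pattern $(\Omega,(J_\omega),(M_\omega))$ satisfying \eqref{eq:M}. We bound the probability that some $x$ produces it.

For each $\omega\in\Omega$, condition on the columns of $A_\omega$ indexed by $J_\omega$. This fixes the rank-$k$ projections $\Pi_\omega=\Pi_{\omega,J_\omega}$. The other columns are those of $G_\omega/\sqrt m$, for independent standard Gaussian matrices $G_\omega$. Let $\Xi$ be the set of tuples $\xi=(\xi_\omega)_{\omega\in\Omega}$ with $\xi_\omega=x_{J_\omega^c}/\|x_{J_\omega^c}\|$, as $x$ ranges over the vectors for which all denominators are nonzero. Put $p_\omega=M_\omega/m$ and $c_\omega=\sqrt{M_\omega/M}$, so that $\sum c_\omega^2=1$ and $\sum c_\omega\le\sqrt T$. Define
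\[
F=\inf_{\xi\in\Xi}\sum_{\omega\in\Omega}c_\omega\Bigl(\sqrt{p_\omega}\,\|\Pi_\omega^\perp G_\omega\xi_\omega\|-\sqrt{1-p_\omega}\,\|\Pi_\omega G_\omega\xi_\omega\|\Bigr).
\]
If $x$ produces the pattern, every bracket is nonpositive at the corresponding $\xi$. Hence $F\le0$.

\emph{Step 2: comparison.} Let $f_\omega$ and $f_\omega^\perp$ range over unit vectors in the ranges of $\Pi_\omega$ and $\Pi_\omega^\perp$. Then $u_\omega=\sqrt{p_\omega}f_\omega^\perp-\sqrt{1-p_\omega}f_\omega$ is a unit vector. Take independent standard Gaussian vectors $g_\omega\in\R^m$ and $h_\omega\in\R^n$, and set
\[
X=\sum_\omega c_\omega\langle u_\omega,G_\omega\xi_\omega\rangle,\qquad
Y=\sum_\omega c_\omega\bigl(\langle g_\omega,u_\omega\rangle+\langle h_\omega,\xi_\omega\rangle\bigr).
\]
Then $F=\inf_{\xi,f}\sup_{f^\perp}X$. For any two indices,
\[
\E(Y-Y')^2-\E(X-X')^2=2\sum_\omega c_\omega^2\bigl(1-\langle u_\omega,u'_\omega\rangle\bigr)\bigl(1-\langle\xi_\omega,\xi'_\omega\rangle\bigr)\ge0,
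\]
with equality if $\xi=\xi'$. So Gordon's theorem applies. We have $\E\|\Pi_\omega g_\omega\|\le\sqrt k$ and $\E\|\Pi_\omega^\perp g_\omega\|\ge\sqrt{m-k-1}\ge\sqrt m-\sqrt{k+1}$. Also $\sum c_\omega\sqrt{mp_\omega}=\sqrt M$. Therefore
\[
\E F\ge\sqrt M-3\sqrt{Tk}-\E\sup_{\xi\in\Xi}\sum_\omega c_\omega\langle h_\omega,\xi_\omega\rangle .
\]

\emph{Step 3: all seeds share one tail.} Given $x$, let $H$ index its $k$ largest entries in absolute value. Then $\|x_{H^c}\|\le\|x_{J_\omega^c}\|$, and $x_{J_\omega^c}-x_{H^c}\in\Sigma_{2k}$. Hence
\[
\xi_\omega=t_\omega v+s_\omega,\qquad t_\omega\in[0,1],\quad s_\omega\in\Sigma_{2k},\quad\|s_\omega\|\le2,
\]
for one unit vector $v$ that does not depend on $\omega$. The sum $\sum c_\omega t_\omega\langle h_\omega,v\rangle$ is at most the norm of the $n\times T$ matrix with columns $h_\omega$, whose mean is at most $\sqrt n+\sqrt T$. Each $\sup_{s_\omega}\langle h_\omega,s_\omega\rangle$ has mean at most $C\sqrt{k\log(en/k)}$. By \eqref{eq:M}, for $K$ large,
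\[
\E F\ge\sqrt M-\sqrt n-C\sqrt{T\ell_k}\ge\eps\sqrt M/5 .
\]

\emph{Step 4: union bound.} The function $F$ is $1$-Lipschitz in $(G_\omega)$. With $\gamma=\eps^2/150$, Gaussian concentration and \eqref{eq:M} give
\[
\Pp(F\le0)\le e^{-3\gamma M}\le e^{-\gamma n}\,e^{-\gamma(K-1)T\ell_k}\,e^{-\gamma M}.
\]
There are at most $e^{T\ell_k}$ choices of $(\Omega,(J_\omega))$ with $|\Omega|=T$. The sum of $e^{-\gamma M}$ over all $(M_\omega)$ is at most $(1-e^{-\gamma})^{-T}$. For $K$ large, the sum over all patterns is thus at most $e^{-\gamma n}\sum_{T\ge1}2^{-T}=e^{-\gamma n}$.
\end{proof}

\begin{lemma}[Standard Norm Bounds]\label{lem:std}
Let $\eps\in(0,1)$ and $m\ge K\ell_k$. With probability at least $1-e^{-m/K}$, every matrix of a Gaussian bank satisfies $\mathrm{RIP}(3k,\eps)$, and
\[
\|A_\Omega\|\le(1+\eps)\sqrt{|\Omega|}+2\sqrt{n/m}\qquad\text{for all }\Omega\subseteq[N].
\]
\end{lemma}

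\begin{proof}
The singular values of a $d\times d'$ standard Gaussian matrix lie within $\sqrt{d'}+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ \cite{FR}. For the first claim, apply this to each set of $3k$ columns of each matrix with $t=\eps\sqrt m/6$. For the second, apply it to $\sqrt m A_\Omega$ with $t=\eps\sqrt{m|\Omega|}+\sqrt n$, and note that at most $N^T$ sets have size $T$. Union bounds finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fwer}]
Fix a bank that satisfies both lemmas with $k=1$ and accuracy $\eta=\eps/100$. For $K$ large, the term subtracted in Lemma~\ref{lem:budget} is at most $\eta^2\theta m/2$.

Fix $x$ and $\omega$, and put $\Gamma^2=\|A_\omega x\|^2+\sigma^2$. Gaussian tail bounds and $\theta m\ge K\log(enN)$ show that, except with probability $\eta/N$,
\begin{equation}\label{eq:noise}
\max_j|\langle a_j,w\rangle|\le\eta\sqrt\theta\,\sigma,\qquad(1-\eta)\Gamma\le\|y\|\le(1+\eta)\Gamma .
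\end{equation}

Suppose that \eqref{eq:noise} holds and that some $j$ with $x_j=0$ is reported. Then $|\langle a_j,A_\omega x\rangle|>(1-12\eta)\sqrt\theta\,\Gamma$, so $\rho_\omega(x)>(1-24\eta)\theta$. By Lemma~\ref{lem:budget}, at most
\[
\frac{(1+\eta)n}{(1-25\eta)\theta m}\le\Bigl(1+\frac\eps2\Bigr)\frac{n}{\theta m}
\]
seeds have this property. Since $n\ge\theta m$, a false discovery has probability at most $(1+\eps/2+\eta)\,n/(N\theta m)\le q$.

For the second claim, discard the seeds with $\rho_\omega(x)>\eta^2\theta$. Lemma~\ref{lem:budget} bounds their number by $4n/(\eta^2\theta m)$. Discard also those with $\|A_\omega x\|>(1+2\eta)\|x\|$. Lemma~\ref{lem:std}, applied to this set of seeds, bounds their number by $4n/(\eta^2m)$.

Take a remaining seed, assume \eqref{eq:noise}, and normalize $\|x\|^2+\sigma^2=1$. Then $\|y\|\le1+4\eta$ and $\|A_\omega x_{\{j\}^c}\|\le3$ for all $j$. For every $j\in S_\theta$,
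\[
|\langle a_j,y\rangle|\ge(1-\eta)\sqrt\theta-3\eta\sqrt\theta-\eta\sqrt\theta>(1-10\eta)\sqrt\theta\,\|y\| .
\]
So $S_\theta\subseteq\hat S$.
\end{proof}

\subsection{FDR Control and Reconstruction Error}

\begin{theorem}[Reconstruction at the Threshold]\label{thm:fdr}
Let $\eps,q\in(0,1)$ and $m\ge K\ell_k$, and suppose that
\[
(1-\eps)\,qN\ge\lfloor(1+\eps)n/m\rfloor .
\]
With probability at least $1-e^{-m/K}$, a Gaussian bank has the following property. For every $x\in\R^n$ and $\sigma\ge0$, Algorithm~\ref{alg} satisfies $\FDR\le q$ and
\begin{equation}\label{eq:recon}
\E\|\hat x-x\|^2\le K\Bigl(1+\frac{\ell_k}{qm}\Bigr)\tail_k(x)^2+\frac{K\sigma^2}{q}\cdot\frac{k\log(en/k)+\sqrt m}{m}.
\end{equation}
\end{theorem}

Noiseless $k$-sparse signals are thus recovered exactly. For fixed $q$ and $k\log(en/k)\ge\sqrt m$, the noise term is $O(\sigma^2k\log(en/k)/m)$, which meets the rate sought in \cite{ZX}. No lower bound on the nonzero entries is required.

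The proof uses only three properties of the bank.

\begin{assumption}[Bank Conditions]\label{ass}
Let $c_0$ be a sufficiently small absolute constant, and let $\eps,\eta,\bar\rho\in(0,1]$.
\begin{itemize}
\item \textbf{(A1)} Every $A_\omega$ satisfies $\mathrm{RIP}(3k,c_0)$.
\item \textbf{(A2)} $\|A_{[N]}\|\le40\sqrt N$.
\item \textbf{(A3)} For every $x$, at most $(1-\eps)qN$ seeds have $\rho_\omega(x)>1-\eta$, and $\frac1N\sum_\omega\rho_\omega(x)\le\bar\rho$.
\end{itemize}
\end{assumption}

\begin{lemma}[Guarantees for a Fixed Bank]\label{lem:det}
Under Assumption~\ref{ass}, run Algorithm~\ref{alg} with $K_0=C_1/(\eps\eta)$ for a large absolute constant $C_1$. For all $x$ and $\sigma$,
\[
\FDR\le q,\qquad\E\|\hat x-x\|^2\le CK_0\bigl[(1+\bar\rho/q)\tail_k(x)^2+\nu^2/q\bigr].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the random threshold.} Condition on $(\omega,w)$, and let $\Psi(\tau)=\sum_j\min(b_j^2,\tau)$. The discarded energy is at most $\Psi(\tau)=U\Lambda$ when a threshold is computed, and is $\|b\|^2\le U\Lambda$ otherwise. Thus
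\begin{equation}\label{eq:drop}
\|\hat x-b\|^2\le\Lambda .
\end{equation}
Suppose $\Lambda>0$. The threshold has density at most $\Psi'(\tau)/\Lambda$, and $\Psi'(\tau)=|\hat S|$ almost everywhere. So $\E_U[\mathbf 1\{j\in\hat S\}/(|\hat S|\vee1)]\le b_j^2/\Lambda$. Summing over the $j$ with $x_j=0$ gives
\begin{equation}\label{eq:fdp}
\E_U\FDP\le\|b-x_J\|^2/\Lambda .
\end{equation}

\emph{Step 2: the noise.} Write $A=A_\omega$. Let $W$ be the largest squared norm of the projection of $w$ onto a subspace spanned by $Ax$ and $2k$ columns of $A$. Put $Z=W+\bigl|\|w\|^2-\sigma^2\bigr|$. Standard $\chi^2$ bounds give $\E_wZ\le C\nu^2$. For every $z\in\Sigma_k$,
\[
\|y-Az\|^2-\|w\|^2=\|A(x-z)\|^2+2\langle A(x-z),w\rangle,
\]
and the inner product is at most $\sqrt W\|A(x-z)\|$ in absolute value. Hence
\begin{equation}\label{eq:V}
\|A(x-z)\|^2\le2V(z)+4Z,\qquad V(z)\le2\|A(x-z)\|^2+Z .
\end{equation}

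\emph{Step 3: FDR.} Take a seed with $\rho=\rho_\omega(x)\le1-\eta$, and let $\Pi=\Pi_{\omega,J}$ for the final set $J$. Least squares gives $A(b-x_J)=\Pi Ax_{J^c}+\Pi w$. Also $\Pi^\perp Ax_{J^c}=\Pi^\perp A(x-b)$. By \eqref{eq:rho},
\[
\|\Pi Ax_{J^c}\|^2\le\frac{\rho}{1-\rho}\|\Pi^\perp Ax_{J^c}\|^2\le\frac\rho\eta\|A(x-b)\|^2 .
\]
With (A1) and \eqref{eq:V}, this yields
\[
\|b-x_J\|^2\le\frac C\eta\bigl(\rho V(b)+Z\bigr).
\]
If $\Lambda=0$, then $\sigma=Z=V(b)=0$, so $b=x_J$ and there is no false discovery. Otherwise \eqref{eq:fdp} gives
\[
\E_U\FDP\le\frac{Cq}{\eta K_0}\Bigl(\frac{\rho}{\bar\rho}+\frac Z{\nu^2}\Bigr),
\]
where $Z/\nu^2$ is read as $0$ if $\sigma=0$. Averaging over $w$ and $\omega$, these seeds contribute at most $\eps q$ to the FDR when $C_1$ is large. The other seeds contribute at most $(1-\eps)q$ by (A3).

\emph{Step 4: reconstruction.} Write $x=u+v$ with $u\in\Sigma_k$ and $\|v\|=\tail_k(x)$. Put $R=\|Av\|^2+Z+\nu^2$. For each iterate $b$, (A1) and \eqref{eq:V} give
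\begin{equation}\label{eq:bu}
\|b-u\|^2\le C(V(b)+R).
\end{equation}
Let $g=b+A^\top(y-Ab)$ and $I=J^+\cup\supp u$. Then $g-u=(I_n-A^\top A)(b-u)+A^\top(Av+w)$. Since $g_{J^+}$ is a best $k$-term approximation of $g_I$,
\[
\|g_{J^+}-u\|\le2\|(g-u)_I\|\le2c_0\|b-u\|+C\sqrt R .
\]
By \eqref{eq:V} and \eqref{eq:bu}, for $c_0$ small,
\[
V(b^+)\le V(g_{J^+})\le Cc_0^2V(b)+CR\le\tfrac14V(b)+CR .
\]
When the loop exits, $V(b)\le2V(b^+)+\nu^2$. Hence $V(b)\le CR$ at the final iterate. By \eqref{eq:drop} and \eqref{eq:bu},
\[
\|\hat x-x\|^2\le3\bigl(\Lambda+\|b-u\|^2+\|v\|^2\bigr)\le C\bigl(K_0(\bar\rho R+\nu^2)/q+R+\|v\|^2\bigr).
\]
Finally, (A2) gives $\E R\le C(\|v\|^2+\nu^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdr}]
Apply Lemmas~\ref{lem:budget} and~\ref{lem:std} with accuracy $\eta=\min\{\eps/6,c_0\}$. Let $K'$ be the constant in Lemma~\ref{lem:budget}, and choose $K$ so that $K'\ell_k\le\eta m$. The hypothesis implies $n/m\le2qN$, so Lemma~\ref{lem:std} gives (A1) and (A2).

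By Lemma~\ref{lem:budget}, the number of seeds with $\rho_\omega(x)>1-\eta$ is at most
\[
\frac{(1+\eta)n}{(1-2\eta)m}\le(1+\eps)\frac nm .
\]
This number is an integer, so it is at most $(1-\eps)qN$. The same lemma bounds the average of $\rho_\omega(x)$ by $2n/(Nm)+K'\ell_k/m$. Thus (A3) holds with $\bar\rho=\min\{1,4q+K'\ell_k/m\}$, and Lemma~\ref{lem:det} applies.
\end{proof}

\subsection{Banks from a Prescribed Matrix}\label{sec:mask}

An instrument often implements one matrix $B$ and can place a sign mask in front of it. A short list of masks then suffices.

\begin{theorem}[Sign Masks]\label{thm:mask}
There are absolute constants $c,C>0$ with the following property. Let $B$ satisfy $\mathrm{RIP}(r,c)$, with $r\ge C\ell_k$ and $N\ge Cn/(qr)$. Let $D_1,\dots,D_N$ be diagonal matrices of independent uniform signs. With probability at least $1-2e^{-n}$, Algorithm~\ref{alg} on the bank $A_\omega=BD_\omega$ satisfies, for all $x$ and $\sigma$,
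\[
\FDR\le q,\qquad\E\|\hat x-x\|^2\le\frac Cq\bigl(\tail_k(x)^2+\nu^2\bigr).
\]
\end{theorem}

\begin{proof}
We verify Assumption~\ref{ass} with $\eps=1/2$, $\eta=1/144$ and $\bar\rho=1$. Condition (A1) is immediate.

\emph{Norm bound.} Split a fixed unit vector as $v=v'+v''$, where $v'$ holds its $r$ largest entries. Then $\|A_\omega v'\|^2\le2$. Also $A_\omega v''=L\zeta$, where $L=B\operatorname{diag}(v'')$ and $\zeta$ is a uniform sign vector. We have $\|L\|_F^2\le2$. The inequality $\|Bz\|\le\sqrt2(\|z\|+\|z\|_1/\sqrt r)$ of \cite[Proposition~3.5]{NT} gives $\|L\|^2\le8/r$.

For a standard Gaussian vector $g$ and $t>0$, linearization gives $\E e^{t\|L\zeta\|^2}\le\E e^{t\|L^\top g\|^2}$. At $t=r/32$ the right side is at most $e^{2t\|L\|_F^2}$. Hence $\E\exp(r\|A_\omega v\|^2/64)\le e^r$, and for $|\Omega|=T$,
\[
\Pp\bigl(\|A_\Omega v\|^2>384T\bigr)\le e^{-5rT}.
\]
Take a union bound over a $1/2$-net of size $5^n$ and all $\Omega$ with $|\Omega|\ge n/r$. With probability at least $1-e^{-n}$, all these sets satisfy $\|A_\Omega\|\le40\sqrt{|\Omega|}$. This proves (A2). It also shows that each $z$ has $\|A_\omega z\|>40\|z\|$ for fewer than $n/r$ seeds.

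\emph{Two-sided bound.} Krahmer and Ward \cite[Theorem~3.1]{KW} prove that under $\mathrm{RIP}(r,c)$ a fixed $h$ satisfies $\bigl|\|BD_\omega h\|^2-\|h\|^2\bigr|\le4c\|h\|^2$, except with probability $4e^{-r/40}$. Fix a unit vector $v_0$. Apply this result on nets of the $\binom n{2k}$ subspaces whose union is $\R v_0+\Sigma_{2k}$. Except with probability $e^{-r/80}$,
\[
\tfrac12\|h\|\le\|A_\omega h\|\le2\|h\|\qquad\text{for all }h\in\R v_0+\Sigma_{2k}.
\]
The probability that $T$ or more seeds fail is at most $(Ne^{-r/80})^T\le e^{-rT/160}$. So, with probability at least $1-e^{-n}$, at most $O(n/r)$ seeds fail for each $v_0$ in a fixed $1/320$-net of the sphere.

Now let $v$ be any unit vector and $v_0$ its nearest net point. Outside $O(n/r)$ seeds, the last display holds and $\|A_\omega(v-v_0)\|\le1/8$. On the remaining seeds,
\begin{equation}\label{eq:two}
\tfrac14\|h\|\le\|A_\omega h\|\le3\|h\|\qquad\text{for all }h\in v+\Sigma_{2k}\text{ with }\|h\|\ge1 .
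\end{equation}
Given $x\notin\Sigma_k$, rescale it so that its tail $v=x_{H^c}$ has unit norm, with $H$ as in Lemma~\ref{lem:budget}. Then \eqref{eq:two} applies to $h=x_{J^c}-z$ for all $|J|=k$ and all $z$ supported on $J$. Therefore $\|\Pi_{\omega,J}^\perp A_\omega x_{J^c}\|\ge\|A_\omega x_{J^c}\|/12$, which means $\rho_\omega(x)\le1-1/144$. For $x\in\Sigma_k$ the RIP gives the same bound on every seed. This proves (A3).
\end{proof}

\subsection{Lower Bounds for Every Bank}\label{sec:lower}

The bounds in this section place no condition on the matrices or on computation. They hold for noiseless measurements, and even if errors are controlled only one coordinate at a time. For each $j$, consider a possibly randomized test of $x_j=0$. Let $\varphi^j_\omega(x)$ be its rejection probability given seed $\omega$. This depends on $x$ only through $A_\omega x$. The test has level $q$ if
\begin{equation}\label{eq:level}
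\sum_{\omega=1}^N\varphi^j_\omega(x)\le qN\qquad\text{whenever }x_j=0 .
\end{equation}

\begin{theorem}[Necessity of the Threshold]\label{thm:kernel}
Suppose that each test $\varphi^j$ has level $q$ and has power at least $1-\delta$ at $x=e_j$. For every integer $T\in[N]$ with $Tm<n$,
\[
qN\ge T\Bigl(1-\frac{\delta}{1-Tm/n}\Bigr).
\]
\end{theorem}

\begin{proof}
Choose a uniform $T$-subset $\Omega\subseteq[N]$ and an independent uniform $j\in[n]$. Let $\mathcal E$ be the event that $e_j$ is not in the row space of $A_\Omega$. That space has dimension at most $Tm$, so $\Pp(\mathcal E)\ge1-Tm/n$.

On $\mathcal E$ there is a $z\in\ker A_\Omega$ with $z_j=1$. The signal $e_j-z$ vanishes at $j$ and has the same measurements as $e_j$ under every seed in $\Omega$. By \eqref{eq:level}, $\sum_{\omega\in\Omega}\varphi^j_\omega(e_j)\le qN$ on $\mathcal E$. On the other hand, $\E\sum_{\omega\in\Omega}(1-\varphi^j_\omega(e_j))\le T\delta$. Hence $qN\,\Pp(\mathcal E)\ge T\,\Pp(\mathcal E)-T\delta$.
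\end{proof}

This argument stops at $n/m$ seeds, since more matrices may have no common kernel. To fool more seeds, we let each of them see a \emph{different} legitimate signal. That signal must be independent of the seed that sees it, so that the power guarantee applies.

\begin{theorem}[Necessity of the Factor $1/\theta$]\label{thm:cross}
For every $\eps\in(0,1)$ there is a $c>0$ such that the following holds whenever $q,\delta,m/n\le c$ and $\theta\le1/2$. Suppose that each test $\varphi^j$ has level $q$ and has power at least $1-\delta$ at every $x\ne0$ with $x_j^2\ge\theta\|x\|^2$. Then
\[
N\ge(1-\eps)(1-\theta)\frac{n}{q\theta m}.
\]
\end{theorem}

\begin{proof}
Put $\eta=\eps/8$, $\beta=1/\theta-1\ge1$ and $\mu=m/((1-\eta)n)$.

\emph{Step 1: imitating a spike under one seed.} Let $P_\omega$ project onto the row space of $A_\omega$. Since $\operatorname{tr}P_\omega\le m$, we can fix $j$ such that $\lambda_\omega=(P_\omega)_{jj}$ has average at most $m/n$. Call $\omega$ \emph{ordinary} if $\lambda_\omega\le\eta$. All but a fraction $m/(\eta n)$ of the seeds are ordinary. For these, set
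\[
v_\omega=\frac{P_\omega e_j-\lambda_\omega e_j}{1-\lambda_\omega}.
\]
Then $(v_\omega)_j=0$, $A_\omega v_\omega=A_\omega e_j$ and $\|v_\omega\|^2=\lambda_\omega/(1-\lambda_\omega)$. Set $v_\omega=0$ for the other seeds. The average of $\|v_\omega\|^2$ is at most $\mu$. Let $\bar v$ be the average of the $v_\omega$.

\emph{Step 2: superposition.} Let
\[
T=\min\bigl\{\lfloor(1-\eta)^3\beta/\mu\rfloor,\ \lfloor\eta^2N\rfloor+1\bigr\}.
\]
Draw seeds $\omega_1,\dots,\omega_T$ independently and uniformly. Put $d_i=v_{\omega_i}-\bar v$ and $z=\sum_id_i$, and define
\[
x'=z+\bar v,\qquad x^{(i)}=e_j+z-d_i .
\]
These signals have three properties.
\begin{itemize}
\item $x'_j=0$ and $x^{(i)}_j=1$.
\item $x^{(i)}$ is independent of $\omega_i$.
\item If $\omega_i$ is ordinary, then $A_{\omega_i}x'=A_{\omega_i}x^{(i)}$, because $x'-x^{(i)}=v_{\omega_i}-e_j$.
\end{itemize}

\emph{Step 3: counting fooled seeds.} The $d_i$ are independent and centered, so $\E\|z\|^2\le T\mu\le(1-\eta)^3\beta$. By Markov's inequality, the event $\mathcal E=\{\|z\|\le(1-\eta)\sqrt\beta\}$ has probability at least $\eta$.

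Call $i$ \emph{good} if $\omega_i$ is ordinary, $\|d_i\|\le\eta$, and $\omega_i$ differs from all the other drawn seeds. An index fails to be good with probability at most
\[
\zeta=\frac m{\eta n}+\frac\mu{\eta^2}+\eta^2 .
\]
For $c$ small, $\zeta+\delta\le2\eta^2$. If $\mathcal E$ holds and $i$ is good, then $\|z-d_i\|\le\sqrt\beta$, so $\|x^{(i)}\|^2\le1/\theta$. Independence and the power assumption give
\[
\E\Bigl[\mathbf 1\{\|x^{(i)}\|^2\le1/\theta\}\bigl(1-\varphi^j_{\omega_i}(x^{(i)})\bigr)\Bigr]\le\delta .
\]
Good indices have distinct seeds, and \eqref{eq:level} applies to every realization of $x'$. Therefore
\[
qN\,\Pp(\mathcal E)\ge\E\Bigl[\mathbf 1_{\mathcal E}\sum_{i\text{ good}}\varphi^j_{\omega_i}(x^{(i)})\Bigr]\ge T\bigl(\Pp(\mathcal E)-\zeta-\delta\bigr).
\]
It follows that $qN\ge(1-2\eta)T$. If $T$ were the second term in its definition, this would force $q\ge(1-2\eta)\eta^2$, which is false for $c$ small. Hence
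\[
qN\ge(1-2\eta)\lfloor(1-\eta)^4\beta n/m\rfloor\ge(1-\eps)\beta n/m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
In part 1, sufficiency is Theorem~\ref{thm:fdr}. For necessity, reject $x_j=0$ when $\hat S=\{j\}$. This test has level $q$ and has power $1$ at $e_j$. Theorem~\ref{thm:kernel} gives $qN\ge\min\{N,\lfloor(n-1)/m\rfloor\}$, and the minimum cannot be $N$ because $q<1$.

In part 2, take $N=\lceil(1+\eps)n/(q\theta m)\rceil$ in Theorem~\ref{thm:fwer}. Then $\log(enN)=O(\log(n/q))$, and the probability of missing a strong coordinate is at most $Kq\le\delta$ eventually. For the lower bound, reject $x_j=0$ when $j\in\hat S$. Apply Theorem~\ref{thm:kernel} with $T=\min\{N,\lfloor(1-\eps)n/m\rfloor\}$, noting that $T=N$ is impossible as $q,\delta\to0$. Since $\eps$ is arbitrary, $N^*\ge(1-o(1))n/(qm)$. For $\theta\le1/2$, Theorem~\ref{thm:cross} supplies the factor $1-\theta$.
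\end{proof}

For comparison, model-X knockoffs need a far larger bank.

\begin{proposition}[Bank Size of Model-X Knockoffs]\label{prop:mx}
Let a random matrix $A$ take at most $N$ values. Suppose that the law of $(A,\tilde A)$ is invariant under swapping any set of columns of $A$ with the corresponding columns of $\tilde A$. If, for each $j$, a knockoff filter selects $j$ with probability at least $\pi$ under some signal, then $N\ge2^{\pi n}$.
\end{proposition}

\begin{proof}
Let $d$ be the number of columns in which $A$ and $\tilde A$ differ. Swapping these columns produces $2^d$ distinct matrices, and almost surely each is a possible value of $A$. So $d\le\log_2N$. A knockoff statistic is antisymmetric, so it vanishes when a column equals its knockoff, and that column is not selected. Hence $\E d\ge\pi n$.
\end{proof}

\section{Discussion and Conclusions}
Assuring the reported support for every signal requires some randomness in the sensor, but very little. A fixed matrix uses no random bits and fails, and model-X knockoffs use $\Omega(n)$. The optimum is $\log_2(n/(qm))+O(1)$ bits, and at fixed $q$ this many already give stable reconstruction from the usual number of measurements. Finding all coordinates with energy share $\theta$ without any false discovery costs about $\log_2(1/\theta)$ further bits.

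Several questions remain. For $\theta$ bounded away from $0$ and $1$, our two bounds on $N^*$ differ by a factor of at most two. The banks are drawn at random once, and we have no explicit construction. Algorithm~\ref{alg} needs the noise level, and we do not claim that the factors $1/q$ or the term $\sqrt m$ in \eqref{eq:recon} are optimal. The constants $K$ have not been optimized, and we report no experiments.

\end{document}
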